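\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hf}{\widehat f}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sign Betting via One Exponential Moment:\\
A Short Proof of the Variance-Adaptive Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of \citet*{LHJ26}, a
variance-adaptive $L_1$ oracle inequality for sign-betting regression over a
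finite, possibly misspecified class. The original proof applies Bernstein's
inequality to two empirical processes, passes through the empirical $L_1$
distance, and then solves a self-bounding inequality. We replace these steps by
one exponential moment bound, which follows from convexity, and Markov's
inequality. No concentration theorem is quoted, and the resulting bound is
slightly smaller. We also shorten the proof of the companion lower bound, which
shows that proper learners cannot have an approximation factor below $3$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In bounded regression, a learner sees independent copies of a pair $(X,Y)$ with
$Y\in[0,1]$ and chooses a predictor from a class $\cF$. When the predictions are
used to make decisions, a useful measure of accuracy is
$\eps_1(f):=\EE|f(X)-\eta(X)|$, where $\eta(x):=\EE[Y\mid X=x]$.

\paragraph{Sign betting under misspecification.}
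If $\eta$ lies outside $\cF$, the benchmark is
$\eps_{1,*}:=\min_{f\in\cF}\eps_1(f)$. \citet{LHJ26} analyze a min--max
estimator $\hf$ due to \citet{BM25}, under the name \emph{sign-betting
regression} (SBR). Their main theorem (Theorem~8 of their paper) is a
high-probability oracle inequality with explicit constants. It implies
\[
  \eps_1(\hf)\le 3\eps_{1,*}+r_n ,
\]
where $r_n$ is $O(n^{-1/2})$ in general and $O(n^{-1})$ for noiseless realizable
problems.

\paragraph{Why the existing proof has several stages.}
The proof of \citet[Appendix~G]{LHJ26}, the only earlier one we know, works
through the empirical distance from $\hf$ to a comparator $f_0$. An upper-tail
Bernstein inequality for the signed residuals bounds this distance. A lower-tail
Bernstein inequality for a second process, indexed by the functions $|f-h|$,
transfers the bound to the population distance. The population distance then
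appears on both sides of the estimate and is extracted with Young's inequality.
The empirical distance plays no part in the statement, so it is natural to ask:
\begin{quote}
\emph{Can one bound directly the probability that SBR selects a predictor far
from $f_0$, with no loss in the constants?}
\end{quote}

\paragraph{Our results.}
We show that one can. SBR selects $f$ only if, for some $h\in\cF$, a single
random variable $W_{f,h}$ has a nonnegative sample mean. When $f$ is far from
$f_0$, convexity shows that an exponential moment of $W_{f,h}$ is below $1$ by a
definite margin, and Markov's inequality finishes the proof. This gives
Theorem~\ref{thm:main}, which contains the main theorem of \citet{LHJ26} at full
strength, with smaller lower-order constants. The proof uses one lemma, whose own
proof is one line.

We also reprove their lower bound for proper learning (Theorem~\ref{thm:lower}).
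A block construction adapted from \citet{AACS25} makes the two risks
deterministic, so that this proof needs no concentration inequality either. We do
not revisit their separate extension to infinite classes.

\paragraph{Paper organization.}
Section~\ref{sec:setting} fixes notation. Section~\ref{sec:sbr} states the oracle
inequality and proves it in full. Section~\ref{sec:optimality} states the lower
bound. Appendix~\ref{app:related} gives the origin of each ingredient, and
Appendix~\ref{app:lower} proves the lower bound.

\section{Problem setting}
\label{sec:setting}

\paragraph{Setting and notation.}
The pairs $(X_i,Y_i)_{i=1}^n$ are i.i.d.\ with law $P$ on $\cX\times[0,1]$, where
$\cX$ is a measurable space. The class $\cF$ is a finite nonempty set of
measurable functions from $\cX$ to $[0,1]$, and it need not contain $\eta$. For a
function $g$ of $(x,y)$, put $Pg:=\EE g(X,Y)$,
$P_ng:=n^{-1}\sum_{i=1}^n g(X_i,Y_i)$ and $\|g\|_1:=P|g|$. Thus
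$\eps_1(f)=\|f-\eta\|_1$. We write $\bar\sigma^2:=\EE[\Var(Y\mid X)]$.

\paragraph{Proper learning.}
A \emph{proper} learner is a rule, possibly randomized, that maps the sample to a
member of $\cF$.

\section{Sign betting and its variance-adaptive bound}
\label{sec:sbr}

\subsection{The sign-betting estimator}

With $\sign(0)=0$, the payoff of a challenger $h$ against a candidate $f$ is
\[
  Z_{f,h}(x,y):=(y-f(x))\sign(h(x)-f(x))\in[-1,1].
\]
SBR returns any
\begin{equation}
  \hf\in\argmin_{f\in\cF}\ \max_{h\in\cF}P_nZ_{f,h}.
  \label{eq:sbr}
\end{equation}
Its guarantee is expressed through the first two moments of the payoffs:
\[
  B_P(f):=\max_{h\in\cF}PZ_{f,h},
  \qquad
  v(f):=\max_{h\in\cF}PZ_{f,h}^2
  =\max_{h\in\cF}\EE\bigl[(Y-f(X))^2\,\mathbf 1\{h(X)\ne f(X)\}\bigr].
\]
The label cancels when two opposite payoffs are added, so pointwise
\begin{equation}
  Z_{f,h}+Z_{h,f}=(h-f)\sign(h-f)=|f-h|.
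  \label{eq:identity}
\end{equation}

\subsection{Main variance-adaptive guarantee}

We need one standard estimate for the exponential series.

\begin{lemma}[Taylor bound]
\label{lem:taylor}
If $u\ge1$ and $|z|\le1$, then $u(e^{z/u}-1)\le z+z^2/(2u-1)$.
\end{lemma}

\begin{proof}
For $k\ge2$ we have $z^k\le z^2$ and $k!\ge2^{k-1}$, so
\[
  u(e^{z/u}-1)-z=\sum_{k\ge2}\frac{z^k}{k!\,u^{k-1}}
  \le\sum_{k\ge2}\frac{z^2}{(2u)^{k-1}}=\frac{z^2}{2u-1}.\qedhere
\]
\end{proof}

\begin{theorem}[Variance-adaptive oracle inequality]
\label{thm:main}
For $\delta\in(0,1)$ and $\rho>0$, let
\[
  \alpha:=\frac{\log(|\cF|^2/\delta)}{n},
  \qquad
  K_\rho:=\frac{2+\rho}{2}\Bigl(3+\frac1\rho\Bigr)
  =\frac72+\frac1\rho+\frac32\rho .
\]
With probability at least $1-\delta$, simultaneously for all $f_0\in\cF$ and all
$\rho>0$,
\begin{equation}
  \eps_1(\hf)\le\eps_1(f_0)+(2+\rho)B_P(f_0)
  +(2+\rho)\sqrt{2v(f_0)\alpha}+K_\rho\alpha .
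  \label{eq:main}
\end{equation}
\end{theorem}

Theorem~8 of \citet{LHJ26} is this statement with $\log(2|\cF|^2/\delta)/n$ in
place of $\alpha$ and $\frac{13}{3}+\frac1\rho+\frac{23}{12}\rho$ in place of
$K_\rho$. Both quantities are larger than ours, so their theorem follows.

\begin{proof}
The right-hand side of \eqref{eq:main} is nonrandom, is continuous in $\rho$, and
tends to infinity as $\rho\to0$ or $\rho\to\infty$. It therefore has a minimizer
$(f_0,\rho)$, and we need only treat this pair. Write $B:=B_P(f_0)$ and
$v:=v(f_0)$, and call $f\in\cF$ \emph{far} if
\begin{equation}
  \|f-f_0\|_1>(2+\rho)\bigl(B+\sqrt{2v\alpha}\bigr)+K_\rho\alpha .
  \label{eq:far}
\end{equation}
By the triangle inequality, it suffices to show that
$\PP(\hf\text{ is far})\le\delta$.

For $f,h\in\cF$, let
\[
  W_{f,h}:=Z_{f_0,h}-Z_{f,f_0}
  \overset{\eqref{eq:identity}}{=}Z_{f_0,h}+Z_{f_0,f}-|f-f_0| .
\]
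By \eqref{eq:sbr},
$P_nZ_{\hf,f_0}\le\max_hP_nZ_{\hf,h}\le\max_hP_nZ_{f_0,h}$. Hence
$P_nW_{\hf,h}\ge0$ for some $h\in\cF$.

Now fix a far $f$ and any $h\in\cF$, and set
\[
  s:=1+\sqrt{\frac{v}{2\alpha}},\qquad t:=1+\frac1\rho,\qquad m:=2s+t .
\]
Then $W_{f,h}/m$ is the average of $Z_{f_0,h}/s$, $Z_{f_0,f}/s$ and $-|f-f_0|/t$
with weights $s/m$, $s/m$ and $t/m$. Therefore
\begin{align*}
  m\,P\bigl(e^{W_{f,h}/m}-1\bigr)
  &\le sP\bigl(e^{Z_{f_0,h}/s}-1\bigr)+sP\bigl(e^{Z_{f_0,f}/s}-1\bigr)
      +tP\bigl(e^{-|f-f_0|/t}-1\bigr)\\
  &\le 2B+\frac{2v}{2s-1}-\Bigl(1-\frac1{2t-1}\Bigr)\|f-f_0\|_1\\
  &\le 2B+\sqrt{2v\alpha}-\frac{2}{2+\rho}\,\|f-f_0\|_1\\
  &\le-\sqrt{2v\alpha}-\Bigl(3+\frac1\rho\Bigr)\alpha\;=\;-m\alpha .
\end{align*}
The four inequalities use, in order, convexity of the exponential;
Lemma~\ref{lem:taylor} and $|f-f_0|^2\le|f-f_0|$; the values
$2s-1=1+\sqrt{2v/\alpha}$ and $2t-1=(2+\rho)/\rho$; and \eqref{eq:far}.

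Thus $Pe^{W_{f,h}/m}\le1-\alpha\le e^{-\alpha}$. A union bound, Markov's
inequality and independence now give
\[
  \PP(\hf\text{ is far})
  \le\sum_{f\text{ far}}\ \sum_{h\in\cF}\PP(P_nW_{f,h}\ge0)
  \le\sum_{f\text{ far}}\ \sum_{h\in\cF}\bigl(Pe^{W_{f,h}/m}\bigr)^n
  \le|\cF|^2e^{-n\alpha}=\delta .\qedhere
\]
\end{proof}

The parameters can be read off the calculation. The value of $t$ gives the
distance the coefficient $2/(2+\rho)$ that the statement calls for. The value of
$s$ nearly balances the variance term $2v/(2s-1)$ against the part $2s\alpha$ of
$m\alpha$. Since $|f-f_0|$ is a summand of $W_{f,h}$, the population distance
enters as an ordinary expectation. This is why no empirical distance and no
self-bounding inequality appear.

\subsection{Consequences of the main guarantee}

The two principal consequences drawn by \citet{LHJ26} follow by substitution.

\begin{corollary}[Agnostic and realizable guarantees]
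\label{cor:consequences}
With probability at least $1-\delta$, we have
$\eps_1(\hf)\le3\eps_{1,*}+12\sqrt\alpha$ and, if $\eta\in\cF$, also
$\eps_1(\hf)\le3\sqrt{2\bar\sigma^2\alpha}+6\alpha$.
\end{corollary}

\begin{proof}
Conditioning on $X$ gives $PZ_{f,h}=P[(\eta-f)\sign(h-f)]$, so
$B_P(f)\le\eps_1(f)\le1$. Also $v(f)\le1$. The first claim is trivial when
$\alpha>1$. Otherwise, take $f_0$ with $\eps_1(f_0)=\eps_{1,*}$ and
$\rho=\sqrt\alpha$. The right-hand side of \eqref{eq:main} is then at most
$3\eps_{1,*}+(1+3\sqrt2+6)\sqrt\alpha$. For the second claim, take $f_0=\eta$ and
$\rho=1$, and use $B_P(\eta)=0$ and $v(\eta)\le\bar\sigma^2$.
\end{proof}

\section{Optimality of the factor three for proper learning}
\label{sec:optimality}

Corollary~\ref{cor:consequences} attains the factor $3$ with a remainder that
vanishes uniformly in $P$. The next result shows that no proper learner can do so
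with a smaller factor. The case $p=3/8$ is Theorem~13 of \citet{LHJ26}.

\begin{theorem}[Lower bound for proper learning]
\label{thm:lower}
For each $C\in[1,3)$, there are a countable space $\cX$, a class $\cF$ of two
$[0,1]$-valued functions on $\cX$, and a number $\eps_C>0$, all depending only on
$C$, with the following property. Given $p\in(0,1/2)$, $n\ge1$ and a proper
learner $\hf_n$ that uses $n$ observations, some law $P$ on $\cX\times\{0,1\}$
with finite support satisfies
\[
  \PP\bigl(\eps_1(\hf_n)>C\eps_{1,*}+\eps_C\bigr)\ge p ,
\]
where the probability is over the sample and the learner's randomness.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. \citet{LHJ26} make each input
exceptional independently at random. Their two risks are then random, and they use
Hoeffding's inequality to discard atypical instances. We place exactly one
exceptional input in each block, so that every instance has the same pair of
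risks. Only a collision probability remains to be bounded.

\section{Conclusion}

The oracle inequality for sign betting reduces to a single exponential moment of
the variable $W_{f,h}$. Convexity bounds this moment accurately enough to keep the
leading constants of \citet{LHJ26} and to reduce the others. Together with the
block construction, this gives an elementary proof that the optimal proper
approximation factor is $3$.

\appendix

\section{Related work}
\label{app:related}

\paragraph{Closest prior work: sign-based regression.}
The estimator \eqref{eq:sbr} is due to \citet{BM25}, who bound its expected error
under fixed design with approximation factor $3$. Comparing the objective of the
estimator with that of a comparator is the usual first step for such procedures,
as in the minimum-distance method of \citet{Yat85}. The form of
Theorem~\ref{thm:main}, including the quantities $B_P$ and $v$, is due to
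\citet{LHJ26}, and the realizable rate was obtained earlier for another estimator
by \citet{Li25}. Our proof shares with that of \citet{LHJ26} the identity
\eqref{eq:identity}, the minimality of $\hf$, a union bound over pairs and the
triangle inequality. It differs in the probabilistic argument, where one moment
bound replaces their two Bernstein inequalities and the steps that combine them.

\paragraph{Exponential moments and fast rates.}
Excluding each bad hypothesis by a Chernoff bound is a classical strategy.
\citet{MW14} and \citet{vE15} use it to obtain fast rates for empirical risk
minimization, and $-W_{f,h}$ plays the role of their excess loss. Giving each
summand of a dependent sum its own exponential parameter, usually by H\"older's
inequality, is the idea behind a lemma of \citet{Rio94}; see also \citet{Pin13}.
Lemma~\ref{lem:taylor} is a crude form of the series estimate that underlies
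Bernstein's inequality \citep[Chapter~2]{BLM13}, so it is already implicit in the
earlier proof. No result of these works is assumed in our proofs.

\paragraph{Hypothesis selection and the factor three.}
For density estimation, the optimality of the factor $3$ among proper learners is
due to \citet{BKM19}, with a correction and extension by \citet{AACS25}. The
latter place one extreme point at random in each block of the domain and condition
on no block being sampled twice. Appendix~\ref{app:lower} applies their device to
the constant predictors and two-valued regression functions used by
\citet{LHJ26}.

\section{Proof of the lower bound for proper learning}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k:=\lceil 8/(3-C)\rceil$, and set
\[
  \cX:=\mathbb N\times\{0,\dots,k\},\qquad
  f_{\pm1}\equiv\frac12\pm\frac1{2k},\qquad
  \cF:=\{f_{-1},f_{+1}\},\qquad
  \eps_C:=\frac{3-C}{4k}.
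\]
We call $b$ the \emph{block} of the input $(b,j)$. Choose an integer
$N\ge n^2/(1-2p)$. For $\tau\in\{-1,+1\}$ and $J\in\{0,\dots,k\}^N$, define the
law $P_{\tau,J}$ by taking $X$ uniform on $\{1,\dots,N\}\times\{0,\dots,k\}$ and
$Y\in\{0,1\}$ with conditional mean
\[
  \eta(b,j):=
  \begin{cases}
    \frac12+\frac{\tau}{2k}, & j\ne J_b,\\[2pt]
    \frac12-\frac{\tau}{2},  & j=J_b.
  \end{cases}
\]
Under every $P_{\tau,J}$,
\begin{align*}
  \eps_1(f_\tau)&=\frac1{k+1}\Bigl(\frac12+\frac1{2k}\Bigr)=\frac1{2k},\\
  \eps_1(f_{-\tau})
  &=\frac{k}{k+1}\cdot\frac1k+\frac1{k+1}\Bigl(\frac12-\frac1{2k}\Bigr)
   =\frac1{2k}\Bigl(3-\frac4{k+1}\Bigr)>\frac{C}{2k}+\eps_C ,
\end{align*}
where the last step uses $4/(k+1)<(3-C)/2$. It therefore suffices to find
$(\tau,J)$ for which the learner returns $f_{-\tau}$ with probability at least
$p$.

Draw $\tau,J_1,\dots,J_N$ independently and uniformly, and then draw the sample
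from $P_{\tau,J}$. The inputs are independent of $(\tau,J)$. The event $E$ that
they lie in $n$ different blocks has probability at least
$1-\binom n2/N\ge2p$. Condition on $\tau$ and on any input sequence in $E$. The
labels depend on different coordinates of $J$, so they are independent, and each
has mean
\[
  \frac{k}{k+1}\Bigl(\frac12+\frac{\tau}{2k}\Bigr)
  +\frac1{k+1}\Bigl(\frac12-\frac{\tau}{2}\Bigr)=\frac12 .
\]
Given $E$, the sample, and hence the learner's output, is thus independent of the
uniform sign $\tau$. It follows that $\PP(\hf_n=f_{-\tau})\ge\frac12\PP(E)\ge p$.
This probability is an average over $(\tau,J)$, so the bound holds for at least
one fixed pair.
\end{proof}

\end{document}
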